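# Subquadratic Influence Estimation in Continuous-Time Diffusion Networks with Arbitrary Transmission Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can we estimate, to within one percent, how far every node of a network spreads a message by a deadline, without quadratic work? The difficulty is that a node may owe much of its influence to a very rare cascade. For general transmission functions, the best previous bound we know is $\tilde O(mn/\epsilon^2)$ on a network with $n$ nodes and total size $m$. We give a randomized algorithm that takes $\tilde O(m^{4/3}n^{1/3}/\epsilon^2)$ time, or $\tilde O(n^{5/3}/\epsilon^2)$ on sparse networks. It has relative error $\epsilon$ for all nodes and all time windows simultaneously, and it assumes nothing about the shape of the transmission distributions. Covering all sets of at most $C$ sources costs a further factor $C^{2/3}$. When the window is at most $n^{o(1)}$ times the smallest possible delay, the time falls to $m^{1+o(1)}$ for fixed $C$ and $\epsilon$. The same holds for Weibull networks whose cascades have $n^{o(1)}$ hops on average.

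## 1 Introduction

The influence $\sigma(A,T)$ of a source set $A$ is the expected number of nodes it infects by time $T$ [1, 2]. Du, Song, Gomez-Rodriguez and Zha [3] introduced ConTinEst, which samples all transmission times and summarizes each sample by Cohen's least-label lists [4]. Their main theorem gives additive error $\epsilon$ for all $|A|\le C$ from $C\Lambda\epsilon^{-2}\log(2n/\delta)$ samples, each processed in nearly linear time. The parameter $\Lambda$ is at least the variance of the cascade size. This variance can be of order $n$ for a node of constant influence, and estimating such nodes then takes order $mn$ time.

Later work has improved related guarantees. Cohen, Delling, Pajor and Werneck [5] build relative-error oracles in nearly linear time for a fixed list of sampled networks. For the probabilistic model itself, their construction [5, §3.1] runs up to $\tilde O(n/\epsilon^2)$ reverse searches and takes $\tilde O(mn/\epsilon^2)$ time. Sadeh, Cohen and Kaplan [6] need few simulations for step-limited diffusion, but they measure the error on weak sources against the largest single-node influence. Reverse sampling [7, 8] and its recent budget-independent versions [9, 10] make influence *maximization* fast, since that task does not require accuracy on weak sources. Feng, Fu and Guo [11] approximate a single connection probability, without a deadline, in polynomial time. To our knowledge, $\tilde O(mn/\epsilon^2)$ remains the best bound for relative-error estimation of all nodes under general transmission functions.

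There are two obstacles to improving it. First, rare cascades must be oversampled, for all sources at once. Second, a search that has been duplicated to follow a rare event may then enter a large, frequently visited region. Following every duplicate through that region is expensive. Ignoring the region causes bias, because a path through it may overtake the rare path.

We duplicate searches only within short epochs. After its epoch, a duplicate follows rare arrivals only, and a telescoping difference removes the bias exactly. A coupling inequality bounds the variance for every source set. This gives the subquadratic bound for arbitrary distributions (Theorem 1). A recursive version gives the almost linear bound (Theorem 2).

Several tools are borrowed. Searching backwards from a random target comes from [4, 7]. Duplicating trajectories at thresholds is multilevel splitting, as in RESTART [12, 13]. Telescoping differences and martingale control variates are standard in simulation [14, 15]. Lemma 1 is an analogue, for directed distances and with a logarithmic loss, of the Kozma–Nitzan inequality in undirected percolation [16, 17]; we prove it directly.

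## 2 Diffusion Networks with Arbitrary Transmission Functions

**Cascade model.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple directed graph, with $n=|\mathcal V|\ge2$ and $m=|\mathcal V|+|\mathcal E|$. Each edge $e$ has an independent transmission time $\tau_e\in[0,\infty]$. Atoms, heavy tails and edges that may never transmit are all allowed. For a nonempty source set $A$, the infection time $t_v$ is the shortest-path distance from $A$ to $v$. For finite $T\ge 0$,
$$\sigma(A,T)=\sum_{v\in\mathcal V}\Pr\{t_v\le T\}\ \ge\ |A|.$$

**Computational model.** Each distribution is given by its quantile function $Q_e(y)=\inf\{x:\Pr\{\tau_e\le x\}\ge y\}$, as in inverse-transform sampling. Evaluating $Q_e$, drawing a uniform number and performing an arithmetic operation take unit time. Throughout, $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$.

## 3 A Reverse-Search Perspective

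**Search graph.** Put $J^*=\lceil\log_2n\rceil$, $\bar n=2^{J^*}$ and $L=\lceil\log_2(2mn/\epsilon)\rceil$. We build a graph $\mathcal H$ with root $o$ and $M=O(mL)$ nodes. Each node $u$ has at most two out-arcs. Their lengths form its *outcome* $\xi_u$, and different nodes have independent outcomes.

1. A complete binary tree of depth $J^*$ starts at $o$. Each internal node gives length $0$ to a uniformly chosen out-arc and $\infty$ to the other. We identify $n$ of its leaves with $\mathcal V$.
2. From each $v\in\mathcal V$, a balanced binary tree of zero-length arcs leads to a *terminal* $v^*$ and to one node $e_0$ for each edge $e=(w\to v)$.
3. Each such edge has a chain $e_0,\dots,e_L$. For $i<L$, node $e_i$ draws $U$ uniformly from $(0,2^{-i}]$. If $U\le2^{-i-1}$, its arc to $e_{i+1}$ has length $0$. Otherwise its *exit arc* to $w$ has length $Q_e(U)$. The unused arc has length $\infty$. Node $e_L$ has only an exit arc, of length $Q_e(2^{-L})$.

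The length through a chain is distributed as $Q_e(\max\{U,2^{-L}\})$ with $U$ uniform on $(0,1]$. This truncation lowers any influence by at most $nm2^{-L}\le\epsilon/2$.

Let $d(u)$ be the distance from $o$ to $u$, and let $F_u(x)=\Pr\{d(u)\le x\}$. For a set $A$ of non-root nodes of $\mathcal H$, define
$$f=\mathbb I\{\min_{a\in A}d(a)\le T\},\qquad r=r(A,T)=\mathbb E f .$$
We identify a source set with its terminals. Then $\bar n r$ is its truncated influence, and $r\ge|A|/\bar n$.

**Halving property.** If an arc $u\to v$ can take the finite length $\ell$, then
$$F_v(x+\ell)\ge F_u(x)/2. \tag{1}$$
Indeed, some event of probability at least $1/2$, determined by $\xi_u$, forces $\operatorname{dist}(u,v)\le\ell$. For an exit arc of $e_i$ with $i<L$, take the event that the chain continues, since later exits are no longer. For any other arc, take the event that its length is $\ell$. Finally, $d(u)$ does not depend on $\xi_u$.

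**Rare labels.** A search starts with label $0$ at $o$ and $\infty$ elsewhere. To *scan* a node $u$ with label $x$, it reveals $\xi_u$ and offers $x+\ell$ along each out-arc of length $\ell$. A node keeps its smallest offer. Infinite offers and offers above a horizon $T_{\max}$ are discarded, and all windows satisfy $T\le T_{\max}$. We take $T_{\max}=\infty$ unless stated otherwise.

Thresholds $\infty=\theta_0(u)\ge\theta_1(u)\ge\cdots$ are *valid* if, for all finite $x\in[0,T_{\max}]$,
$$x<\theta_j(u)\ \Rightarrow\ F_u(x)\le2^{1-j},\qquad x\ge\theta_j(u)\ \Rightarrow\ F_u(x)\ge2^{-1-j}. \tag{2}$$
We set $\theta_j(o)=0$ for $j\ge1$. The algorithm will learn the other thresholds. A label $x$ at $u$ is *$j$-rare* if $x<\theta_j(u)$, and a scan is $j$-rare if its label is.

Call $(u,x)$ a *$j$-relay* if $F_u(x)\ge2^{-j-2}$. By (1) and (2), a finite label that is not $j$-rare is a $j$-relay, and so is every offer made by scanning it. The next lemma bounds what all relays can achieve together (see Appendix A).

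**Lemma 1.** *Let $\lambda=\ln(M\bar n)$. Let $\beta_j$ be the probability that some $j$-relay $(u,x)$ satisfies $x+\operatorname{dist}(u,A)\le T$. Then*
$$\beta_j\le8\lambda\,2^j\,(r+1/\bar n).$$

## 4 The Relative-Error Estimation Problem

**Plain sampling is quadratic.** No sharper analysis of ConTinEst or of ordinary reverse sampling can give our bound. Take $k$ sources, each with one edge to a hub that instantly infects $k$ further nodes. In the base instance the source edges never transmit, so every source has influence $1$. In instance $i$, the edge of source $i$ transmits instantly with probability $1/k$, so its influence exceeds $2$.

Suppose an algorithm sees only independent draws of transmission times, and on the base instance it draws edge $i$ an expected $q_i$ times. Its runs on the two instances can be coupled to differ with probability at most $q_i/k$. Estimating all nodes to relative error $1/4$ with confidence $2/3$ therefore needs $\sum_i q_i\ge k^2/3=\Omega(n^2)$ draws, although $m=O(n)$.

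**Sketches.** We use branching searches instead. A *sketch* is a random tree of search states, in which each child arises from its parent by copying or by one scan. Each leaf $c$ has final labels $\ell_c$ and a weight $w_c$, possibly negative. The sketch estimates $r$ by
$$Z(A,T)=\sum_c w_c\,\mathbb I\{\min_{a\in A}\ell_c(a)\le T\}.$$
States and their queues are kept in persistent balanced trees [18], so a copy or a scan takes $\tilde O(1)$ time.

Fix a *resolution* $J\le J^*$ and write $\bar r=r+2^{-J}$. A *$(P,V,D)$-sampler* takes valid thresholds $\theta_0,\dots,\theta_J$ and produces a sketch with these properties.

- For every $(A,T)$, we have $\mathbb EZ=r$ and $\operatorname{Var}Z\le V\bar r^2$.
- The expected running time is at most $P$, where $P\ge M$.
- No branch scans a node twice, and the expected number of leaves with $\ell_c(u)\le T$ is at most $D2^JF_u(T)$.

In our samplers the leaves have a deterministic index set, and each branch reads its outcomes from one correctly distributed sample of $\mathcal H$. Its labels are at least the distances in that sample. Hence, for every leaf $c$,
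$$\Pr\{\ell_c(u)\le T\}\le F_u(T),\qquad \mathbb E[\text{number of $j$-rare scans on the branch to }c]\le2^{1-j}M. \tag{3}$$

## 5 Efficient Relative-Error Estimation

### 5.1 Splitting within Epochs

Let $K=\lceil\frac13\log_2(2^JM)\rceil$ and $b=2^K$. If $K\ge J$, run $2^J$ independent Dijkstra searches and give each weight $2^{-J}$.

Otherwise run $2^K$ independent *main* Dijkstra searches. Pad each with empty steps to form $\lceil M/b\rceil$ *epochs* of $b$ steps. The *lookahead* from a state repeatedly scans the unscanned node with the smallest $K$-rare label, until none remains. At the starting state $S$ of every epoch of every main search, call $\mathrm{Branch}(S,K)$ on a copy, with fresh randomness.

> **Branch**$(S,j)$
>
> If $j<J$, continue Dijkstra's algorithm until the epoch ends or the next scan would be $(j+1)$-rare. Then make two independent calls with parameter $j+1$ from the current state.
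>
> If $j=J$, finish the epoch and create two leaves.
> 1. Run the lookahead from the current state. Give the result weight $2^{-J}$.
> 2. Run the lookahead from the epoch's starting state, reusing every outcome drawn on the branch to the first leaf. Give the result weight $-2^{-J}$.

The main searches only supply starting states, and they stop at the start of their last epoch. Appendix B proves the following.

**Lemma 2.** *This is a sampler with $P=\tilde O(m^{4/3}2^{J/3})$, $V=\tilde O(1)$ and $D=\tilde O(\sqrt m)$.*

### 5.2 Recursive Lookahead for Short Time Windows

Now suppose that every $\tau_e\ge\eta>0$, and let $T_{\max}=H\eta$ for an integer $H\ge1$. Without its exit arcs, $\mathcal H$ is a tree of depth $O(L)$. A node $u$ with label $x$ is *due* in round $(\lfloor x/\eta\rfloor,\operatorname{depth}(u))$. Number these rounds lexicographically as $1,\dots,R$, where $R=O(HL)$. Every offer is due strictly later than the scan that makes it.

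Put $s=\lceil\sqrt{J^*\log_2(2R)}\rceil$, $B=2^s$, $p=\lceil J/s\rceil$ and $j_i=\min\{is,J\}$. In each round, the *stage-$i$ search* scans the due nodes with $j_i$-rare labels and skips the others. Stage $0$ is an exact search.

For a state $S$ after round $a$, define $Z_i(S)$ as follows. Run the stage-$i$ search with fresh outcomes, obtaining states $S=S_a,\dots,S_R$. Let $\chi(S_R)$ indicate that some label in $A$ is at most $T$. If $i=p$, return $\chi(S_R)$. Otherwise perform the $j_{i+1}$-rare scans of round $g+1$ first, and let $S'_{g+1}$ be the state obtained by ending that round there. Return
$$Z_i(S)=\chi(S_R)+\frac1B\sum_{g=a}^{R-1}\sum_{c=1}^B\Big[Z_{i+1}^{g,c}(S_g)-\tilde Z_{i+1}^{g,c}(S'_{g+1})\Big], \tag{4}$$
where all recursive calls use independent randomness. The sketch is the computation of $Z_0$ from the initial state. Each stage-$i$ call contributes one leaf, of weight $\pm B^{-i}$. Appendix C proves the following.

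**Lemma 3.** *This is a sampler with $P/m,\ V,\ D=\tilde O(\Gamma)$, where $\Gamma=\exp\big(O(\sqrt{\log n\log R}+\log R)\big)$.*

### 5.3 Overall Algorithm

Estimates at one resolution supply the thresholds for the next. Let $\epsilon'=\epsilon/6$, and use either sampler.

> **Preprocessing.** For $J=0,\dots,J^*$:
> 1. Build independent groups of $\lceil24V/\epsilon'^2\rceil$ sketches. Let $\hat r_J(A,T)$ be the median of the group averages.
> 2. For each $u\ne o$, let $\theta_{J+1}(u)$ be the smaller of $\theta_J(u)$ and $\inf\{x\le T_{\max}:\hat r_J(\{u\},x)\ge2^{-J-1}\}$.
>
> **Query.** Return $\hat\sigma(A,T)=\bar n\,\hat r_J(A,T)$ for the first $J$ with $\hat r_J(A,T)\ge2^{1-J}$, or for $J=J^*$ if there is none.

Appendix D specifies the number of groups and the limits on their work, and proves the next two theorems.

**Theorem 1.** *For arbitrary independent transmission times and any integer $C\ge1$, preprocessing takes*
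$$\tilde O\big(C^{2/3}m^{4/3}n^{1/3}/\epsilon^2\big)$$
*time. With probability at least $1-\delta$,*
$$|\hat\sigma(A,T)-\sigma(A,T)|\le\epsilon\,\sigma(A,T) \tag{5}$$
*simultaneously for all $A$ with $|A|\le C$ and all $T\ge0$. For any fixed $A$ of any size, (5) also holds for all $T$ with probability at least $1-\delta$, even when $C=1$. A query takes $\tilde O(C|A|\sqrt m/\epsilon^2)$ time, and a single-node query takes $\tilde O(1)$ time.*

The bound involves neither the variance parameter $\Lambda$ nor the window. For all single nodes, or for the per-query guarantee of [5], it improves on $mn$ by the factor $(n^2/m)^{1/3}$. For the uniform guarantee, the gain is polynomial whenever $C^2m\le n^{2-\Omega(1)}$. The price, compared with [5], is more storage and slower multi-source queries.

**Theorem 2.** *If every $\tau_e\ge\eta$, the accuracy guarantees of Theorem 1 hold for all $T\le H\eta$, with preprocessing time $\tilde O(C\Gamma m/\epsilon^2)$ and query time $\tilde O(C\Gamma|A|/\epsilon^2)$. Here $\Gamma$ has the form given in Lemma 3, with $R=O(H\log(n/\epsilon))$. In particular, $\Gamma=n^{o(1)}$ when $H\log(n/\epsilon)=n^{o(1)}$.*

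This covers the discrete-time independent cascade model with a deadline of $H$ steps. The minimum delay can also be replaced by a bound on hops. Call a distribution *$\kappa$-regular*, for $\kappa\ge1$, if
$$\Pr\{\tau\le cx\}\ge c^\kappa\Pr\{\tau\le x\}\qquad\text{for all }c\in(0,1]\text{ and finite }x\ge0.$$
Every Weibull distribution of shape at most $\kappa$ is $\kappa$-regular, by concavity of $1-e^{-z}$. So are mixtures of these with atoms at $0$ and $\infty$. All synthetic transmission functions used in [3] are thus $10$-regular.

For an infected node $v$, let $k_v$ be the fewest edges on a path of length at most $T$ from $A$ to $v$. The *average hop count* is $\mathbb E[\sum_{v:t_v\le T}k_v]/\sigma(A,T)$, in analogy with [6].

**Corollary 1.** *Suppose all edges are $\kappa$-regular, and fix $T>0$ and $h\ge1$. At this window, the bounds of Theorem 2 hold with $H=\lceil16\kappa h^2/\epsilon^2\rceil$ for the source sets whose average hop count is at most $h$.*

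The proof is in Appendix E.

## 6 Influence Maximization

A single unrestricted maximization problem is better solved by reverse sampling [7, 8]. Relative error helps when sources must come from a candidate set $U$, which may exclude all influential nodes and may be announced after preprocessing.

**Corollary 2.** *On the uniform event in Theorem 1, for every $U$ and $T$, greedy selection of up to $C$ nodes of $U$ using $\hat\sigma$ achieves influence at least $(1-1/e-2C\epsilon)\mathrm{OPT}$, where $\mathrm{OPT}=\max_{A\subseteq U,|A|\le C}\sigma(A,T)$.*

This is the usual noisy greedy argument, also used in [3]. Every queried value has error at most $\epsilon\,\mathrm{OPT}$. By submodularity [2], each step turns the gap $\Delta$ to $\mathrm{OPT}$ into at most $(1-1/C)\Delta+2\epsilon\,\mathrm{OPT}$. Iterating proves the claim.

## 7 Conclusions

On sparse networks, all influences can be estimated to relative error in subquadratic time, whatever the transmission distributions. Almost linear time suffices for short windows, and for regular distributions with few hops. We have not obtained nearly linear time in full generality, and Theorem 1 gives no gain when $m=\Theta(n^2)$. The results are theoretical, and we report no experiments.

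## Appendix A: Proof of Lemma 1

Let $q=2^{-j-2}$ and $N=\lceil\lambda/q\rceil\le8\lambda2^j$. Draw one sample $\xi^*$ of all outcomes. Run $N$ Dijkstra searches together, without a horizon, always scanning the smallest unscanned label among all the searches. The first search to scan $u$ uses $\xi^*_u$. Later scans of $u$ use new independent outcomes. Every scan reads an outcome that has not been examined before, so the $N$ searches have the joint law of independent searches.

Let $d_{\min}(u)$ be the smallest of the $N$ distances to $u$. When it is finite, the first scan of $u$ has this label. Thus every arc $u\to v$, with length $\ell^*$ under $\xi^*$, satisfies $d_{\min}(v)\le d_{\min}(u)+\ell^*$. Summing along paths gives
$$\min_{a\in A}d_{\min}(a)\le d_{\min}(u)+\operatorname{dist}_{\xi^*}(u,A)\quad\text{for all }u. \tag{6}$$

If $u$ has a $j$-relay, right-continuity gives a smallest one, $(u,x_u)$. Independence gives $\Pr\{d_{\min}(u)>x_u\}\le(1-q)^N\le e^{-\lambda}$. So, except with probability $Me^{-\lambda}=1/\bar n$, we have $d_{\min}(u)\le x_u$ for all such $u$.

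If in addition the event defining $\beta_j$ holds for $\xi^*$, then (6) shows that one of the searches reaches $A$ by time $T$. That has probability at most $Nr$. Hence $\beta_j\le Nr+1/\bar n$. ∎

## Appendix B: Proof of Lemma 2

If $K\ge J$, the variance is at most $r2^{-J}\le\bar r^2$, we may take $D=1$, and there are at most $2^JM\le2M(2^JM)^{1/3}$ scans. So assume $K<J$. Then $\sqrt M\le b\le M$.

**Telescoping.** Consider one Dijkstra search with a fixed rule for ties. Let $X_i$ be the set scanned in its first $i$ steps, and let $\mathcal F_i$ be the information revealed. Given $\mathcal F_i$, the outcomes outside $X_i$ retain their product law.

Call a walk from $o$ *$i$-admissible* if, whenever it leaves a node $u$, either $u\in X_i$ or the length so far is $K$-rare at $u$. The lookahead from step $i$ computes the shortest $i$-admissible walks. To see this, note first that each of its finite labels is the length of such a walk. Conversely, it scans in nondecreasing order of label, so at termination every node that is in $X_i$ or has a $K$-rare label has been scanned with its final label. Induction along an admissible walk then bounds the final labels by the lengths of its prefixes.

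Let $f_i$ indicate that an $i$-admissible walk reaches $A$ by time $T$. Then $f_i$ is nondecreasing in $i$, with $f_0=0$ and $f_i=f$ for $i\ge M$. For epoch $g$, starting after step $a=(g-1)b$, put
$$Y_g=f_{a+b}-f_a\in\{0,1\},\qquad y_g=\mathbb E[Y_g\mid\mathcal F_a].$$
Thus $\sum_gY_g=f$.

Each pair of leaves evaluates a copy $Y_g^c$ of $Y_g$, in a sample that agrees with the main search on $X_a$ and is fresh elsewhere. Let $W_g$ be the average of these $2^{J-K}$ copies. Given the main search, the $W_g$ are independent with means $y_g$. The estimator $Z$ averages $2^K$ independent copies of $W=\sum_gW_g$. Therefore $\mathbb EZ=r$.

**Conditional bound.** Let $a\le i$ and $j\ge K$. We claim that, if none of the steps $a+1,\dots,i$ is a $j$-rare scan, then
$$\mathbb E[f-f_a\mid\mathcal F_i]\le\beta_j. \tag{7}$$

Suppose $f=1$ and $f_a=0$. Take the path $o=u_0,\dots,u_k$ in the full Dijkstra tree to a node of $A$ with $d(u_k)\le T$. Its nodes are scanned in path order, so $X_a$ and $X_i$ meet it in initial segments. The path is not $a$-admissible. Hence some $u_l\notin X_a$ with $l<k$ has a label that is not $K$-rare, and so not $j$-rare.

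- If $u_l\notin X_i$, put $t=l$.
- Otherwise let $u_{t-1}$ be the last of $u_l,\dots,u_{k-1}$ in $X_i$. It was scanned during steps $a+1,\dots,i$, so its label is not $j$-rare.

In both cases $(u_t,d(u_t))$ is a $j$-relay, and $u_t,\dots,u_{k-1}$ lie outside $X_i$. The event of Lemma 1 therefore holds using only outcomes outside $X_i$. Complete these outcomes by independent ones on $X_i$. Given $\mathcal F_i$, the result is a correctly distributed sample in which that event still holds. This proves (7).

**Variance between main searches.** Apply (7) with $i=a$ and $j=K$. It gives
$$\mathbb E\Big(\sum_gy_g\Big)^2\le2\sum_g\mathbb E\Big[y_g\,\mathbb E\big[f-f_{(g-1)b}\mid\mathcal F_{(g-1)b}\big]\Big]\le2r\beta_K.$$

**Variance within an epoch.** Consider two copies $c\neq c'$ whose last common call has parameter $j$, where $K\le j<J$. Such pairs form a fraction $2^{K-j-1}$ of all ordered pairs. They agree up to the stopping time $\rho$ at which that call splits, and are conditionally independent afterwards. Since thresholds are monotone, no scan of the epoch up to $\rho$ is $(j+1)$-rare. Using $0\le Y_g\le f-f_a$ and (7),
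$$\mathbb E[Y_g^cY_g^{c'}]=\mathbb E\big[\mathbb E[Y_g\mid\mathcal F_\rho]^2\big]\le\beta_{j+1}\mathbb EY_g.$$
The diagonal pairs form a fraction $2^{K-J}$. Summing over epochs, and using the law of total variance and Lemma 1,
$$\operatorname{Var}W\le2r\beta_K+r\Big(2^{K-J}+\sum_{j=K}^{J-1}2^{K-j-1}\beta_{j+1}\Big)\le2^K(1+16\lambda+8\lambda J)\,\bar r^2.$$
Dividing by $2^K$ gives $V=\tilde O(1)$.

**Cost.** The main searches and the calls with parameter $K$ make $O(bM)$ Dijkstra steps.

For $j>K$, there are $2^j$ calls with parameter $j$ in each epoch, counting all main searches. Such a call makes at most $b$ Dijkstra steps, and makes none unless the epoch contains a $j$-rare scan on its branch. By (3), the expected number of epochs of a Dijkstra search that contain such a scan is at most $2^{1-j}M$. Each $j$ therefore contributes at most $2bM$ steps in expectation.

There are $2^{J+1}\lceil M/b\rceil$ leaves and fewer calls. By (3), each lookahead makes at most $2M/b$ scans in expectation. Calls and lookaheads thus cost $O(2^JM^2/b^2)$ further operations. This is $O(bM)$, because $b^3\ge2^JM$.

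The total time is $\tilde O(bM)=\tilde O(m^{4/3}2^{J/3})$. Finally, (3) and the leaf count give $D=2\lceil M/b\rceil\le4\sqrt M$. ∎

## Appendix C: Proof of Lemma 3

Once a node has come due, its label is frozen. Indeed, any subsequent offer to it is due later at the same depth, and so is larger. Thus no branch scans a node twice.

Let $h_i(S)$ be the success probability of the stage-$i$ search from $S$ with fresh outcomes. By induction over rounds, this search succeeds exactly when one of the following holds:

- A label in $A$ is already at most $T$.
- A walk through unfrozen nodes, starting at one of them with its current label, reaches $A$ by time $T$ and leaves nodes only at $j_i$-rare times.

In particular, $h_{i+1}\le h_i$.

**Mean.** The state $S'_{g+1}$ is one stage-$(i+1)$ step from $S_g$. Hence
$$\mathbb E[h_{i+1}(S'_{g+1})\mid S_g]=h_{i+1}(S_g). \tag{8}$$
Downward induction in (4) gives $\mathbb EZ_i(S)=h_i(S)$. At the initial state, $h_0=r$.

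**Variance.** Condition on the call's own run. Since $\chi(S_R)=h_{i+1}(S_R)$, the conditional mean of (4) is
$$h_{i+1}(S)+\sum_g\Delta_g,\qquad\Delta_g=h_{i+1}(S_{g+1})-h_{i+1}(S'_{g+1}).$$
The states $S_{g+1}$ and $S'_{g+1}$ have the same frozen nodes, with the same labels there. The other labels of $S_{g+1}$ are no larger. Each strictly smaller label was offered by a scan that was not $j_{i+1}$-rare, so it is a $j_{i+1}$-relay.

Continue both states with the same fresh outcomes. Success from $S'_{g+1}$ implies success from $S_{g+1}$. If only $S_{g+1}$ succeeds, a successful walk, possibly with no arcs, starts at one of these relays. Thus $0\le\Delta_g\le\beta_{j_{i+1}}$. Also $\mathbb E\sum_g\Delta_g\le h_i(S)$. The variance of the conditional mean is therefore at most $R\beta_{j_{i+1}}h_i(S)$.

We now show that $\operatorname{Var}Z_i(S)\le v_ih_i(S)$, where
$$v_p=1,\qquad v_i=R\beta_{j_{i+1}}+(2R/B)\,v_{i+1}.$$
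The case $i=p$ holds for any indicator. For $i<p$, independence of the calls bounds the expected conditional variance by
$$\frac{v_{i+1}}B\sum_g\mathbb E\big[h_{i+1}(S_g)+h_{i+1}(S'_{g+1})\big]\le\frac{2R}Bv_{i+1}h_i(S).$$
Here we used (8), $h_{i+1}\le h_i$ and $\mathbb Eh_i(S_g)=h_i(S)$. This proves the recursion. Since $2^{j_{i+1}}\le B^{i+1}$ and $B^{-p}\le2^{-J}\le\bar r$, Lemma 1 gives
$$v_0\le8\lambda BR\,\bar r\sum_{i<p}(2R)^i+(2R/B)^p\le9\lambda B(2R)^p\,\bar r.$$
So we may take $V=9\lambda B(2R)^p$.

**Cost.** Index pending nodes by their due round and by the largest $j\le J$ for which their label is $j$-rare. Skipped nodes then cost nothing. There are at most $(2RB)^i$ calls at stage $i$. By (3), each performs $O(R+2^{-j_i}M)$ operations of its own in expectation.

Since $B^i\le B2^{j_i}$ and $2^J\le M$, the total time is $\tilde O(B(2R)^{p+1}M)$. There are at most $2B(2R)^p2^J$ leaves, so we may take $D=2B(2R)^p$. The choice of $s$ gives $(2R)^p\le2RB$, and all three bounds follow. ∎

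## Appendix D: Proof of Theorems 1 and 2

Suppose there is a $(P_J,V,D)$-sampler at each resolution $J$, and put $k=\lceil24V/\epsilon'^2\rceil$.

**Evaluating a sketch.** Number the leaves in depth-first order and store prefix sums of their weights. Whenever a label at $u$ decreases, store a *record* at $u$. It holds the old value, the new value and the interval of descendant leaves. Sort each node's records by new value.

Then $Z(A,T)$ is the weight of the union of the intervals recorded at $A$ with new value at most $T$. It can be computed in time nearly linear in the number of those records. A terminal has a single in-arc, so its intervals are disjoint. For a set of terminals, the expected number of such records is therefore at most $|A|D2^Jr$.

For any single node, $Z(\{u\},T)$ is the sum of the interval weights of its records with $\text{new}\le T<\text{old}$. A sweep thus tabulates all functions $\hat r_J(\{u\},\cdot)$ within the construction time, up to logarithmic factors. Thresholds and single-node queries use these tables.

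**Limiting the work.** Abandon a group if its construction exceeds time $24kP_J$; it then always reports $0$. On a multi-source query, a group also reports $0$ if it would have to read more than $192kD|A|$ records.

Condition on valid thresholds up to level $J$. Call $(A,T)$ *relevant* if $A$ is a single non-root node, or if $A$ is a set of terminals and $r\le8\cdot2^{-J}$. For a relevant query, Chebyshev's inequality and two applications of Markov's inequality show that a group's report $z$ satisfies
$$|z-r|\le\epsilon'(r+2^{-J}) \tag{9}$$
with probability at least $1-3/24=7/8$.

**Uniformity in the window.** Use an odd number $G_J$ of groups, and fix $A$. The relevant windows form an interval. Each group reports a right-continuous step function of $T$ with $O(kP_J)$ jumps. The median is constant between jumps, and both bounds $r\pm\epsilon'(r+2^{-J})$ are nondecreasing in $T$. So it suffices to check (9) for the median at the jump points, at their left limits, and at the ends of the interval (as a limit if the right end is not attained).

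A jump point of one group is independent of all other groups. Each of those violates (9) there with probability at most $1/8$. By Fatou's lemma, the same holds for left limits. Hoeffding's inequality and a union bound show that the median violates (9) at some relevant window with probability at most $O(G_JkP_J)e^{-\Omega(G_J)}$.

**Uniformity in the sources.** For terminals, $r\ge|A|/\bar n$. Hence a relevant set of at most $C$ terminals has size at most
$$C_J=\min\{C,\ 8\bar n2^{-J}\}.$$
Take a union bound over these at most $(n+1)^{C_J}$ sets, over the single nodes of $\mathcal H$, and over any one further fixed set. With $G_J=O(C_J\log n+\log(kP_J/\delta))$, the median satisfies (9) for all their relevant windows, except with probability $\delta/(J^*+1)$.

**Validity of the next thresholds.** Assume this event, and put $q=2^{-J-1}$. Let $\theta$ be the infimum in step 2 of the preprocessing, and recall that $\epsilon'\le1/6$.

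- For $x<\theta$, the estimate is below $q$. So (9) gives $\frac56F_u(x)\le\frac43q$, and $F_u(x)\le2q$.
- If $\theta$ is finite, the estimate at $\theta$ is at least $q$. So $\frac76F_u(\theta)\ge\frac23q$, and $F_u(\theta)\ge q/2$.

These are the conditions (2) at level $J+1$. Taking the minimum with $\theta_J(u)$ preserves both. Since $\theta_0=\infty$ is valid, induction shows that all resolutions succeed with probability at least $1-\delta$.

**Correctness of a query.** Whenever a query reaches resolution $J$, we have $r\le8\cdot2^{-J}$. This is trivial for $J=0$. If the query does not stop at $J$, then (9) gives $r\le4\cdot2^{-J}$, which is the claim for $J+1$.

At the stopping resolution, $r\ge2^{-J}$. This follows from (9) if $\hat r_J\ge2^{1-J}$, and from $r\ge1/\bar n$ if $J=J^*$. Thus $|\hat r_J-r|\le2\epsilon'r$. Including the truncation in Section 3, the error in the influence is at most $\epsilon\sigma/3+\epsilon/2\le\epsilon\sigma$.

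**Running time.** Up to logarithmic factors, preprocessing takes $\epsilon^{-2}V\sum_JC_JP_J$ time and a query takes $\epsilon^{-2}CVD|A|$ time. Because of the work limits, both are worst-case bounds. Since
$$C_J2^{J/3}\le C^{2/3}(8\bar n2^{-J})^{1/3}2^{J/3}=2C^{2/3}\bar n^{1/3},$$
Lemma 2 gives Theorem 1. Lemma 3 gives Theorem 2, after enlarging the constant in the exponent of $\Gamma$. ∎

## Appendix E: Proof of Corollary 1

Put $\gamma=\epsilon/(4\kappa h)$, $k_0=4h/\epsilon$ and $\eta=\gamma T/k_0$. Add $\eta$ to every transmission time, and call the resulting influence $\sigma'$. Clearly $\sigma'\le\sigma$ and $T\le H\eta$.

Independently for each edge, let $\tilde\tau_e$ equal $(1-\gamma)\tau_e$ with probability $(1-\gamma)^\kappa$, and $\infty$ otherwise. By regularity, $\tau_e$ is stochastically at most $\tilde\tau_e$. Hence $\sigma'$ is at least the influence under the times $\tilde\tau_e+\eta$.

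Given the original times, take for each infected node $v$ a path of length at most $T$ with $k_v$ edges. All its edges stay finite with probability at least $1-\kappa\gamma k_v$. If they do and $k_v\le k_0$, its new length is at most $(1-\gamma)T+k_0\eta=T$. Therefore
$$\sigma'\ge\mathbb E\sum_{v:t_v\le T}\Big(1-\kappa\gamma k_v-\frac{k_v}{k_0}\Big)\ge(1-\epsilon/2)\,\sigma.$$
Applying Theorem 2 to the shifted network, with accuracy $\epsilon/2$, proves the corollary. ∎
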